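# Near-optimal Interpolation Points and Tangential Directions for Stable Frequency-limited $\mathcal H_2$-Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Summary.** Cumulative pseudo-optimal reduction produces stable models whose frequency-limited $\mathcal H_2$ error decreases monotonically, but it does not control the order needed to meet a tolerance. We give a rule for selecting the interpolation data that does. Consider a strictly proper system with $m$ inputs and $p$ outputs on a bounded band $\omega_1\le|\omega|\le\omega_2$. Suppose that some stable model of order $r$ has error at most $\tau$. We construct a stable pseudo-optimal model with error at most $(1+\varepsilon)\tau$ and order
$$O\big(r\,(\varepsilon^{-1}+\min\{m,p,\log^3(2r)\})\big).$$
The implied constant is absolute: it does not depend on the original order, the band, the damping or the tolerance. The same holds when the poles of both models are confined to a prescribed semialgebraic region that is symmetric about the real axis. The algorithm is randomized and uses polynomially many exact real-number operations.

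**Keywords:** $\mathcal H_2$-norm, limited frequency interval, cumulative reduction, tangential directions, pole constraints

## 1 Introduction

Model order reduction (MOR) replaces a large dynamical system by a reduced-order model (ROM) with a similar response. Often accuracy is required only on a frequency band, while the ROM must still be stable. Frequency-limited balanced truncation [3] addresses the first requirement, but it can produce unstable models.

Interpolatory methods form a second family. The iterative rational Krylov algorithm [4] seeks stationary points of the $\mathcal H_2$ error, and local methods for a band are given in [7, 8]. Wolf [5] and Panzer [6] developed pseudo-optimal reduction, in which stable poles are prescribed and the ROM is accumulated in steps. Zulfiqar, Sreeram and Du carried this over to a band with the algorithms FLPORK [2] and FLCURE [1]. The error of FLCURE never increases, but its speed of decay depends on the interpolation points and tangential directions. In [1] these are chosen heuristically or by local optimization. The optimization scheme sketched there treats the $pm$ entries of a multivariable system separately, which multiplies the order and loses pseudo-optimality.

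Other work gives stability-preserving local iterations [9], optimality conditions on general domains [10], lower bounds for the optimal $\mathcal H_2$ error [11], convergence rates for prescribed poles [12], and convex relaxations in the $\mathcal H_\infty$ norm [13]. We know of no published polynomial-time method whose order and band-limited $\mathcal H_2$ error are both comparable to those of the best stable model, even for a single input and output. The unconstrained optimum is a poor guide on a band. For example, by Runge's theorem the unstable function $1/(s-1)$ is a uniform limit there of stable models.

In this paper, we give such a method. It solves a convex relaxation and rounds the solution in two ways.

- The first rounding produces $O(r)$ states and an error within a factor $r^{O(1)}$ of the tolerance, however small the tolerance is. It passes all inputs through one frequency-dependent direction, somewhat as Heymann's lemma [24] reduces a multi-input system to a single input.
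- The second rounding removes a fixed fraction of the remaining excess error. It uses many poles with few directions and few poles with many directions. It is repeated within the cumulative framework.

These two roundings keep the numbers of inputs and outputs from multiplying the order.

Several ingredients are classical. Lemmas 5 and 6(1) follow Wolff's proof of the corona and ideal theorems, with Uchiyama's embedding lemma; see [14, 15]. They are transferred to an annulus by an averaging argument attributed to Scheinberg [16]. We also use the round-or-cut form of the ellipsoid method [21], a clustering in the style of Cartan's lemma, and a chaining version of Maurey's sampling argument [23].

## 2 Preliminaries

Let $\Omega=\{\omega:\omega_1\le|\omega|\le\omega_2\}$, where $0\le\omega_1<\omega_2<\infty$. We write $|\cdot|$ for the Frobenius norm and
$$\|f\|^2=\frac1{2\pi}\int_\Omega|f(j\omega)|^2\,d\omega$$
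for the squared frequency-limited $\mathcal H_2$-norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

A *model* is a strictly proper rational matrix with no pole on $j\Omega$. Its *order* is its McMillan degree. Fix a nonempty semialgebraic subset $\mathcal D$ of the open left half-plane, symmetric about the real axis. Examples are the half-plane itself, a damping sector, and the negative real axis. A model is *admissible* if its poles lie in $\mathcal D$.

Intermediate models may have complex coefficients. For a real target, replacing $R(s)$ by $\frac12(R(s)+\overline{R(\bar s)})$ preserves admissibility, at most doubles the order, and does not increase the error.

An *operation* is an exact arithmetic operation, a comparison, a logarithm, the computation of a polynomial root, or the drawing of a uniform or Gaussian random number.

### 2.1 Main Result

**Theorem 1.** *Let $H(s)=C(sI-A)^{-1}B$ be a real $p\times m$ model of order $n$. Let $r\ge1$, $\tau>0$ and $0<\varepsilon\le1$. Suppose that an admissible model $R_*$ of order at most $r$ satisfies $\|H-R_*\|\le\tau$. Then, with probability at least $1/2$, Algorithm 1 returns a real admissible pseudo-optimal model $\hat H$ with*
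$$\|H-\hat H\|\le(1+\varepsilon)\tau,\qquad \operatorname{order}\hat H\lesssim r\big(\varepsilon^{-1}+\min\{m,p,\log^3(2r)\}\big).$$
*The number of operations is polynomial in $n,m,p,r,1/\varepsilon$ and the number and degrees of the polynomials describing $\mathcal D$.*

### 2.2 The Slit Plane

Put $\omega_c=(\omega_2+\omega_1)/2$ and $\omega_h=(\omega_2-\omega_1)/2$. Let $\mathcal X$ be the compact Riemann surface of
$$s^2=-(\omega_c+\omega_hw)(\omega_c+\omega_h/w).$$
Its part $|w|<1$ is identified with $G=(\mathbb C\cup\{\infty\})\setminus j\Omega$. The closure $\bar G$ in $\mathcal X$ is conformally a closed disc if $\omega_1=0$, and a closed annulus otherwise. Its boundary $\partial G$ consists of the left and right sides of $j\Omega$. The function $w(s)$ is even and has a double zero at $\infty$. Every even analytic function on $G$ is an analytic function of $w$.

We write $H^\infty$ for the bounded analytic matrix functions on $G$, and $H_0^\infty$ for those vanishing at $\infty$. A function $u$ on $\partial G$ has two sides $u_L,u_R$, and we put $\|u\|_\partial^2=\|u_L\|^2+\|u_R\|^2$.

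Let $\mathbf P_L,\mathbf P_R$ be the orthogonal projections of $L^2(j\mathbb R)$ onto the Hardy spaces of the left and right half-planes. Extending functions by zero, define
$$\Pi u=(\mathbf P_Ru_L+\mathbf P_Lu_R)|_{j\Omega}.$$

For finite $a\in G$, write $w_a=w(a)$ and set
$$b_a(s)=\frac{|w_a|\,w\,(s-a)(s-\bar a)}{\omega_c\omega_h(1-w_aw)(1-\bar w_aw)},\qquad b_\infty=w.$$
The zeros of $b_a$ in $G$ are $a$ and $\bar a$. On the band we have $|(s-a)(s-\bar a)|=|s^2-a^2|$. Moreover,
$$s^2-a^2=\omega_c\omega_h\frac{(w-w_a)(1-ww_a)}{ww_a}.$$
Hence $|b_a|=1$ on $\partial G$. Put
$$g(z,a)=-\log|b_a(z)|,\qquad g_T=\min\{g,T\}.$$
The kernel $g$ is positive, and the formula for $b_a$ shows that it is symmetric.

An *elementary factor* is a matrix $I+(\beta-1)vv^*$, where $v$ is a unit vector and $\beta\in H^\infty$ is scalar with $|\beta|\le1$. *Interpolation data of length $k$* are encoded by a product
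$$\Theta=\prod_{i=1}^k\big(I+(b_{a_i}-1)v_iv_i^*\big),\qquad a_i\in\mathcal D.$$
The interpolation points are the mirror images of the $a_i$ and $\bar a_i$, and the $v_i$ encode the tangential directions. Let $\mathcal K(\Theta)$ be the space of $p\times m$ models $R$ for which $R\Theta$ is analytic in $G$. Let $H_\Theta$ be the orthogonal projection of $H$ onto $\mathcal K(\Theta)$.

### 2.3 Literature Review

**Pseudo-optimality [1, 2].** Fix $(A_r,B_r)$ and choose $C_r$ by least squares on the band. The resulting model satisfies $\|H-H_r\|^2=\|H\|^2-\|H_r\|^2$ and is called pseudo-optimal. By Lemma 1(5) below, $H_\Theta$ is of this kind. Appending factors to $\Theta$ enlarges $\mathcal K(\Theta)$, which is the monotonicity property of FLCURE.

**Hankel-norm approximation [17].** Let $\varphi$ be a rational matrix without poles on the unit circle. Suppose that its Hankel operator has norm at most $\tau$ on a subspace of codimension at most $r$. Then one can compute a rational $\hat\varphi$ with at most $r$ poles in the disc, counted by McMillan degree, such that $\|\varphi-\hat\varphi\|_{\rm op}\le\tau$ on the circle.

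**Real algebraic geometry [18, 19].** First-order semialgebraic problems in a bounded number of variables can be decided, and solutions found, in polynomially many operations. Also, $N$ polynomials of degree at most $D\ge2$ take at most $N^2D^{O(1)}$ sign patterns on an algebraic surface of bounded degree in $\mathbb R^4$.

**The ellipsoid method [20].** Suppose that a convex set lies in a known ball of radius $R_1$ and contains a ball of radius $R_2$. Then the number of successive ellipsoid centres that can be separated from it is polynomial in the dimension and $\log(R_1/R_2)$.

## 3 Properties of Admissible Models

**Lemma 1.** *The following statements hold.*

1. *$\|\Pi u\|\le\|u\|_\partial$. If $u_L=u_R$, then $\Pi u=u_L$.*
2. *If $u$ is meromorphic in $G$, bounded near $\partial G$ and zero at $\infty$, then $\Pi u$ is the sum of its principal parts.*
3. *Let $R$ be a model and $X\in H^\infty$. Then $\|\Pi(RX)\|\le\|R\|\sup\|X\|_{\rm op}$, and $\Pi(RX)$ has a realization with the same state matrix as $R$.*
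4. *Let $\mathfrak b$ be a product of $k$ functions $b_a$ with $a\in\mathcal D$. Let a column $u$ and a row $y$ be analytic near its zeros. The principal parts of $uy/\mathfrak b$ sum to an admissible model $C_0(sI-A_0)^{-1}B_0$ with $2k$ states. The pair $(A_0,C_0)$ does not depend on $y$, and the pair $(A_0,B_0)$ does not depend on $u$.*
5. *If $\Theta$ has length $k$, then $\mathcal K(\Theta)$ consists of the admissible models $C_r(sI-A_r)^{-1}B_r$ with $C_r$ arbitrary, for a fixed pair $(A_r,B_r)$ with at most $2k$ states. It contains $\Pi(X\Theta^{-1})$ for every $X\in H_0^\infty$.*

*Proof.* (1) The two projections are orthogonal and sum to the identity.

(2) By (1), it suffices to treat $u\in H_0^\infty$. Such a function belongs to the Hardy spaces of both half-planes. If $u_0$ is its restriction to $j\mathbb R\setminus j\Omega$, then $\mathbf P_R(u_L+u_0)=\mathbf P_L(u_R+u_0)=0$. Add these identities and restrict to the band.

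(3) Let $e$ be $R$ restricted to the band. Then $\mathbf P_R(eX_L)=\mathbf P_R((\mathbf P_Re)X_L)$, and likewise on the other side. Orthogonality gives the bound. If $R=C_0(sI-A_0)^{-1}B_0$, a realization of $\Pi(RX)$ is obtained by replacing $B_0$ with $\frac1{2\pi j}\oint(zI-A_0)^{-1}B_0X(z)\,dz$.

(4) Let $q$ be the monic polynomial with the zeros of $\mathfrak b$, and absorb $q/\mathfrak b$ into $y$. Write $1/q=c_0(sI-A_0)^{-1}b_0$. The $(i,l)$ entry of the sum is then $c_0u_i(A_0)(sI-A_0)^{-1}y_l(A_0)b_0$.

(5) The map $R\mapsto R\Theta$ embeds the space of possible rows into $H_0^\infty/H_0^\infty\Theta$. This quotient has dimension at most $2k$, since each factor imposes two linear conditions. The space of rows is invariant under $R\mapsto sR-\lim_{s\to\infty}sR$, which gives the realization. Poles can occur only at zeros of $\det\Theta$. The last assertion follows from (2). ∎

**Lemma 2.** *The kernel $g$ has the following properties.*

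1. *If at least one of $g(z,a)$ and $g(a,c)$ is at least $2$, then*
$$g(z,c)\ge\tfrac18\min\{g(z,a),g(a,c)\}.\tag{1}$$
2. *For a finite set $S\subset G$ and a point $\lambda\in G$, there are weights $\sigma_c\ge0$, $c\in S$, with sum at most $8$, such that $\sum_c\sigma_cg_1(a,c)\ge g_1(a,\lambda)$ for all $a\in S$.*

*Proof.* (1) By symmetry, assume that $\alpha=b_c(a)$ satisfies $y=|\alpha|\le1/4$. The function
$$\frac{(b_c-\alpha)(b_c-\bar\alpha)}{(1-\bar\alpha b_c)(1-\alpha b_c)}$$
is bounded by $1$ and vanishes at $a$ and $\bar a$, doubly if they coincide. Its modulus is therefore at most $|b_a|$. With $x=|b_a(z)|^{1/2}$, it follows that
$$|b_c(z)|\le\frac{x+y}{1+xy}\le\max\{x,y\}^{1/4}.$$
For $x\le1/4$, the last step follows from $x+y\le2\max\{x,y\}$. For $x\ge1/4$, the fraction is at most $1-\frac35(1-x)\le x^{1/4}$.

(2) Let $\pi_a\ge0$ satisfy $\sum_a\pi_ag_1(a,c)\le1$ for all $c\in S$. The function $\sum_a\pi_ag_2(z,a)$ vanishes on $\partial G$ and is harmonic outside the sets $\{g(\cdot,c)\ge2\}$. On those sets it is at most $8$, by (1). The maximum principle gives $\sum_a\pi_ag_1(a,\lambda)\le8$. Linear programming duality now gives the weights. ∎

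For $0\preceq K\preceq I$ and $t>0$, define
$$L_t(K)=\log\det\big((1+t)(K+tI)^{-1}\big).$$
This function is convex in $K$ and decreasing in both $K$ and $t$. For scalars $x,y\in[0,1]$, direct calculation gives
$$L_t(xy)\le L_t(x)+L_t(y),\qquad L_t(x)\ge-\tfrac12\log x\quad\text{if }t\le x.\tag{2}$$

**Lemma 3.** *The following statements hold.*

1. *Let $R$ be a model whose state matrix has eigenvalues $a_i\in G$. Let $\beta_i\in H^\infty$ be scalars with $|\beta_i|\le1$ and $\beta_i(a_i)=0$. There is a product $\Theta$ of elementary factors with these scalars such that $R\Theta\in H_0^\infty$.*
2. *For any product $\Theta$ of elementary factors and any $t\le1/2$,*
$$L_t(\Theta\Theta^*)\le2\sum_i\min\{-\log|\beta_i|,\ \log(1/t)\}.$$
3. *For $0\preceq K_1,K_2\preceq I$ and $0<\theta<1$,*
$$L_t\big((1-\theta)K_1+\theta K_2\big)\le L_{\max\{t,\theta\}}(K_1)+L_t(K_2).$$

*Proof.* (1) This is Potapov's extraction. Take the state matrix lower triangular. After $i-1$ factors, row $i$ of the input-to-state function has the form $y(s)/(s-a_i)$ with $y$ analytic. Choose $v_i$ so that its span contains $y(a_i)^*$.

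(2) Appending a factor subtracts $(1-|\beta|^2)\Theta vv^*\Theta^*$ from $\Theta\Theta^*$. This multiplies $\det(tI+\Theta\Theta^*)$ by at least $(t+|\beta|^2)/(1+t)$. Finally, $L_t(|\beta|^2)\le2\min\{-\log|\beta|,\log(1/t)\}$.

(3) Put $\hat K_i=(K_i+tI)/(1+t)$ and diagonalize $\hat K_1$. Every principal minor of $\hat K_2$ is at least $\det\hat K_2$. Expanding in principal minors gives
$$\det\big((1-\theta)\hat K_1+\theta\hat K_2\big)\ge\det\big((1-\theta)\hat K_1+\theta I\big)\det\hat K_2.$$
The first determinant on the right is $\exp(-L_{t'}(K_1))$, where $t'=(t+\theta)/(1-\theta)$. ∎

Let the entries of a model $f$ have a common denominator with roots $\lambda_1,\dots,\lambda_n\in G$. Put
$$\beta_f=\prod_i\frac{w-w_{\lambda_i}}{1-\bar w_{\lambda_i}w}.$$
For $0<\eta\le1$, call $a\in\mathcal D$ *$\eta$-relevant* if $|\beta_f(a)|<1-\eta/(2r)$.

**Lemma 4.** *The following statements hold.*

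1. *If an admissible model of order at most $r$ is within $\tau$ of $f$, then one of order at most $r$ with only $\eta$-relevant poles is within $(1+\eta)\tau$.*
2. *For $0<\delta_0<1$, one can compute a set $\Lambda_0\subset\mathcal D$ of size polynomial in $n,r,1/\eta,1/\delta_0$ such that every $\eta$-relevant $a$ has a point $a^\circ\in\Lambda_0$ with*
$$|w_a-w_{a^\circ}|\le\delta_0(1-|w_{a^\circ}|),\qquad\sup_G|b_a-b_{a^\circ}|\le\delta_0.\tag{3}$$
*In particular, $g(a,a^\circ)\ge\log(1/\delta_0)$.*

*Proof.* (1) Let $R$ be the given model. For each irrelevant eigenvalue $a$ of its state matrix, put $\alpha=\beta_f(a)$ and
$$\psi_a=\frac{\alpha-\beta_f}{\alpha(1-\bar\alpha\beta_f)}.$$
Let $\psi$ be the product of these functions, with multiplicity. Then $|\psi|\le(1-\eta/2r)^{-r}\le1+\eta$, and $\beta_f$ divides $\psi-1$. Hence $\Pi(f\psi)=f$, while $\Pi(R\psi)$ has no irrelevant pole. Apply Lemma 1(3) to $f-R$ and to $R$.

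(2) Repeatedly add a relevant point for which (3) is not yet available. The relevant values of $w_a$ lie in $n$ pseudohyperbolic discs of radius $1-\eta/(2rn)$. These are covered by polynomially many discs $|w-w_0|\le\delta_0(1-|w_0|)/100$.

In such a disc, replace $w_a$ by $w_0$ in the denominator of $b_a$. This changes $b_a$ by at most $\delta_0/4$, and puts it in the ball of radius $2$ of a fixed three-dimensional real normed space. Thus at most $O(\delta_0^{-3})$ points are chosen per disc. ∎

**Lemma 5.** *Let $V$ be smooth on $\bar G$ with values in a finite-dimensional Hilbert space. Suppose that smooth functions $0\le\phi_i\le c_i$ satisfy*
$$|\bar\partial V|^2\le\partial\bar\partial\phi_1,\qquad|\partial\bar\partial V|\le\partial\bar\partial\phi_2.$$
*Then some $X\in H^\infty$ satisfies $|V-X|\lesssim\sqrt{c_1}+c_2$ almost everywhere on $\partial G$.*

*Proof.* First work on the unit disc, with $d\mu=\frac2\pi\log(1/|z|)\,dA$. For an analytic vector function $k$, the function $\log|k|$ is subharmonic, and
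$$\partial\bar\partial\big(|k|\exp(\phi_i/c_i)\big)\ge|k|\,\partial\bar\partial\phi_i/c_i,\qquad\partial\bar\partial|k|\ge\frac{|k'|^2}{4|k|}.\tag{4}$$
Zeros are handled by appending a small constant coordinate to $k$. Green's formula gives
$$\int|k|\,\partial\bar\partial\phi_i\,d\mu\le3c_i\|k\|_1,\qquad\int\frac{|k'|^2}{|k|}\,d\mu\le4\|k\|_1.$$
If $k$ is a polynomial with $k(0)=0$, the mean of $V\cdot k$ over the circle is
$$\int(\partial\bar\partial V\cdot k+\bar\partial V\cdot k')\,d\mu.$$
By Cauchy–Schwarz, its modulus is $\lesssim(c_2+\sqrt{c_1})\|k\|_1$. The duality $(H_0^1)^*=L^\infty/H^\infty$ gives $X$.

For an annulus, pull back by the universal covering. The hypotheses are conformally invariant. Apply the disc case to dilations and take a weak-star limit. The solutions on the cover form a nonempty convex weak-star compact set that is invariant under the cyclic deck group. A cluster point of the averages of a solution along this group is invariant, and so descends to $G$. ∎

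A *random product* $\mathfrak b$ is a random finite product of functions $b_a$, with finitely many outcomes. Let $\mathbf b$ list the outcomes, each multiplied by the square root of its probability. Thus $|\mathbf b|^2=\mathbb E|\mathfrak b|^2$.

**Lemma 6.** *Let $F$ be analytic near $\bar G$, and let $\mathfrak b$ be a random product.*

1. *Suppose that $F$ is a row, $0<|F|\le1$ and $|\mathbf b|\le M|F|^6$ on $\bar G$. For each outcome there is a column $h\in H^\infty$ with $Fh=\mathfrak b$, such that $\mathbb E|h|^2\lesssim M^2$ almost everywhere on $\partial G$.*
2. *Suppose that $FF^*\preceq I$ and $|\mathbf b|\lesssim\exp\big(-\operatorname{tr}(I-FF^*)/(2\rho)\big)$ for some $\rho>0$. For each outcome there is $X\in H^\infty$ such that $\mathbb E|F^*-X/\mathfrak b|^2\lesssim\rho$ almost everywhere on $\partial G$.*

*Proof.* Put $q=(|\mathbf b|^2+\eta^2)^{1/2}$. Take $\eta>0$ so small that $q$ obeys the assumed bound on $|\mathbf b|$ up to a factor $2$. By (4), $|\mathbf b'|^2/q\le4\partial\bar\partial q$.

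(1) Rescale $\mathbf b$ and $q$ so that $M=1$. Define the antisymmetric matrix
$$W_{il}=(\bar F_i\bar F_l'-\bar F_i'\bar F_l)/|F|^4.$$
Then $\sum_iF_iW_{il}=\bar\partial(\bar F_l/|F|^2)$. Also $|W|\le2|F'|/|F|^3$ and $|\partial W|\le4|F'|^2/|F|^4$. Consequently,
$$|\mathbf b\otimes W|^2\le4\,\partial\bar\partial|F|^2,\qquad|\partial(\mathbf b\otimes W)|\le\partial\bar\partial(4q+6|F|^2).$$
Solve $\bar\partial V=\mathbf b\otimes W$ by a Cauchy transform. Apply Lemma 5 in the space of antisymmetric tensors to obtain a solution with $|V|\lesssim1$ on $\partial G$. The functions
$$\mathbf h_l=\mathbf b\bar F_l/|F|^2-\sum_iF_iV_{il}$$
are analytic. They satisfy $\sum_lF_l\mathbf h_l=\mathbf b$ and $|\mathbf h|\lesssim1$. Their components, divided by the square roots of the probabilities, are the required columns.

(2) Let $\chi$ be the exponential in the hypothesis. Then $\chi|F'|^2\le2\rho\,\partial\bar\partial\chi$. For $V=\mathbf b\otimes F^*$, we obtain $|\bar\partial V|^2\lesssim\rho\,\partial\bar\partial\chi$ and
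$$|\partial\bar\partial V|=|\mathbf b'||F'|\le\sqrt\rho\,\frac{|\mathbf b'|^2}{q}+\frac{q|F'|^2}{\sqrt\rho}\lesssim\sqrt\rho\,\partial\bar\partial(q+\chi).$$
Apply Lemma 5, and use $|\mathfrak b|=1$ on $\partial G$. ∎

## 4 Near-optimal Cumulative Reduction

### 4.1 A Convex Relaxation

For a finite set $E\subset G$, let $\mathcal F(E)$ consist of the meromorphic functions on $\mathcal X$ whose poles have order at most $8r$ and lie where $1/w\in\{w_a,\bar w_a:a\in E\}$. This space contains the constants and has dimension $N=O(r|E|+1)$. Its members are analytic near $\bar G$.

We use two instances of the relaxation. Each has a space $\mathcal V$ equipped with Hermitian forms.

**Instance I.** A model $f$ is given. The elements of $\mathcal V$ are the columns $x\in\mathcal F(E)^m$, and $Q_0(x)=\|\Pi(fx)\|^2/(6\tau^2)$. We set $\delta=\gamma=1$, and conditions involving $Q_1$ are omitted.

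**Instance II.** Here $\infty\notin E$ and $0<\delta,\gamma\le1$. A real linear functional $J$ with $|J(u)|\le\|u\|_\partial$ is given. The elements of $\mathcal V$ are the pairs $(x,y)\in\mathcal F(E)^m\times\mathcal F(E)^p$ with $y(\infty)=0$. The forms are $Q_0=\|y\|_\partial^2$ and $Q_1=J(yx^*)$.

A family of $d$ elements of $\mathcal V$ defines $F=[x_1\cdots x_d]$ and $K=FF^*$. In Instance II it also defines $P=[y_1\cdots y_d]$. The values of $Q_0$ and $Q_1$ are summed over the family.

Let $\Lambda\subset\mathcal D$ be finite. A family together with weights $\nu_a\ge0$ on $\Lambda$ is *feasible* if
$$Q_0\le1,\qquad Q_1\ge\gamma,\qquad K\preceq I\text{ on }G,\tag{5}$$
$$L_t(K(z))\le\sum_a\nu_a\,g_{\log(1/t)}(z,a)+\delta\qquad(z\in G,\ 0<t\le\tfrac12).\tag{6}$$

**Proposition 1.** *Suppose that a feasible point has $\sum\nu_a\le k-1$, where $k$ is an integer. One can find a family of $\dim\mathcal V$ elements and weights of sum $k$ such that $K\succ0$ on $\bar G$, condition (5) holds with $\gamma/2$ in place of $\gamma$, and the following holds on $G$.*

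*In Instance I, there is an explicit random product of $800k$ functions $b_a$, $a\in\Lambda$, with*
$$|\mathbf b|\le\exp(13)\,(\det K)^3.\tag{7}$$

*In Instance II,*
$$\operatorname{tr}(I-K)\le2\sum_a\nu_a(1-|b_a|^2)+4\delta.\tag{8}$$

*Given the forms, the number of operations is polynomial in $m,p,r,k,|E|,|\Lambda|$ and $\log(1/\delta\gamma)$.*

*Proof.* *The random product.* Let the weights have sum $k$, and put $M=400$. Repeat the following step $Mk$ times. Choose $c\in\Lambda$ and a level $l\le\infty$, as large as possible, such that the remaining weight of $\{a:g(c,a)\ge l\}$ is at least $1/M$. Remove weight $1/M$ from this set, and include $b_c$ in the product. Afterwards include $Mk$ further factors, sampled independently from the original distribution $\nu/k$.

Fix $z$ and $l\ge16$, and put $S_l=\{a\in\Lambda:g(z,a)\ge l\}$. While $S_l$ retains weight $1/M$, inequality (1) shows that the chosen level is at least $l/8$. Any such step that takes weight from $S_l$ has $g(z,c)\ge l/64$. There are at least $M\nu(S_l)-1$ of these steps. For $T\ge16$, the deterministic factors therefore contribute at least
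$$\frac1{64}\int_{16}^T(M\nu(S_l)-1)\,dl$$
to $-\log|\mathbf b(z)|$. The sampled factors contribute at least
$$\frac M2\sum_a\nu_a(1-|b_a(z)|^2)\ge\frac M{64}\sum_a\nu_ag_{16}(z,a).$$
Hence, for every $T>0$,
$$-\log|\mathbf b(z)|\ge\frac1{64}\Big(M\sum_a\nu_ag_T(z,a)-T\Big).\tag{9}$$

*Separation.* Suppose that (6) holds at a point $z$ with $2\delta$ in place of $\delta$.

In Instance I, put $\phi=-\frac12\log\det K(z)$ and $t=\min\{\det K(z),1/2\}$. By (2), $L_t(K(z))\ge\phi$. Also $\log(1/t)\le2\phi+1$. Then (9) gives $-\log|\mathbf b(z)|\ge6\phi-13$, which is (7) at $z$.

In Instance II, take $t=1/2$. The inequalities $L_{1/2}(K)\ge\frac23\operatorname{tr}(I-K)$ and $g_{\log2}(z,a)\le1-|b_a(z)|^2$ give (8) at $z$.

Thus a point where (7) or (8) fails identifies a violated constraint of the form (6) with slack $2\delta$.

*The ellipsoid method.* Gaussian elimination in $\mathcal F(E)$, pivoting at a point of maximum modulus, gives nodes $z_1,\dots,z_N$ such that $\sup|u|\le2^N\max_i|u(z_i)|$ for all $u\in\mathcal F(E)$; see [22]. Give $\mathcal V$ the squared norm $\sum_i|x(z_i)|^2+Q_0$. Represent a family $(u_i)$ by $Y=\sum u_iu_i^*$. Then $K,Q_0,Q_1$ are linear in $Y$.

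Consider the convex set defined by $Y\succ0$, $\nu\ge0$, $\sum\nu_a\le k$, and (5)–(6) with $\gamma/2$ and $2\delta$. On this set, $\operatorname{tr}Y\le mN+1$.

Let $(Y_*,\nu_*)$ be the given feasible point and put $\eta=\delta/(4m)$. The set contains
$$\big((1-\eta)Y_*+Y',\ \nu_*+\nu'\big)$$
whenever $Y'\succ0$, $\operatorname{tr}Y'\le\eta\gamma4^{-N-1}$, $\nu'\ge0$ and $\sum\nu'_a\le1$. It therefore contains a ball whose radius has logarithm of polynomial size.

At each ellipsoid centre, test all constraints except (6), and cut if one fails. Otherwise increase the weights until their sum is $k$, and test (7) or (8). These tests are semialgebraic in the four real coordinates of $(s,w)$, and have polynomial degree. Increasing the weights only weakens (6), so a failed test gives a cut at the centre. The volume bound forces a successful test after polynomially many steps.

Finally, factor $Y$. Since $Y\succ0$ and $\mathcal V$ contains all constant columns $x$, we have $K\succ0$ on $\bar G$. ∎

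### 4.2 Initial Selection of Interpolation Data

**Proposition 2.** *Let $f$ be a real model with $m\le r$ inputs, whose entries have a common real denominator of degree $n\ge1$ with roots in $G$. Suppose that an admissible model $R_*$ of order at most $r$ is within $\tau$ of $f$. In an expected polynomial number of operations, one finds an admissible model of order $\lesssim r$ with error at most $(2nr)^c\tau$, where $c$ is absolute. If $m=1$, the error is $\lesssim\tau$.*

*Proof.* **Step 1: an unconstrained pilot.** Consider the $n$-dimensional space of scalar models with the denominator of $f$. Let $\kappa$ be the sum of the squared moduli of an orthonormal basis. On the band, $\kappa$ is positive, even and rational, and $\|\sqrt\kappa\|^2=n$. Every matrix $u$ with entries in this space satisfies $|u|^2\le\kappa\|u\|^2$. Let $O(w)$ be a rational spectral factor, without zeros or poles in the closed disc, such that $|O|^2=\kappa$ on the circle.

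The function $\beta_o=sw/(\omega_c+\omega_hw)$ is odd, and
$$\beta_o^2=-w\,\frac{\omega_cw+\omega_h}{\omega_c+\omega_hw}.$$
It is therefore bounded on $G$, unimodular on $\partial G$, and has at most two zeros. Stack the even part of $f$ on top of $\beta_o$ times its odd part. This gives a rational function $\varphi(w)$.

Apply Lemma 3(1) to $R_*$ with the scalars $(w-w_a)/(1-\bar w_aw)$. We obtain an inner matrix $\Theta_*(w)$ of degree at most $r$. The model
$$u=\Pi(f\Theta_*)=\Pi((f-R_*)\Theta_*)$$
has norm at most $\tau$, and $f\Theta_*-u\in H^\infty$. Taking even and odd parts shows that $\varphi\Theta_*/O$ is within $\tau$ of an analytic function on the circle. Thus the Hankel operator of $\varphi/O$ has norm at most $\tau$ on $\Theta_*H^2$.

Hankel-norm approximation, followed by Potapov's extraction in the disc, computes a product $\hat\Theta(w)$ of at most $r$ factors such that $\varphi\hat\Theta/O$ is within $\tau$ of an analytic function in operator norm. Put $\Theta_1=w\beta_o\hat\Theta$. On $\partial G$, the function $f\Theta_1$ is pointwise within $\sqrt{2m\kappa}\,\tau$ of a member of $H_0^\infty$.

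Let $Z$ list the zeros of $\det\Theta_1$. There are at most $2r+4m\le6r$ of them. Lemmas 1 and 3 give, with $T=\log(1/t)$,
$$\|\Pi(f\Theta_1)\|^2\le4nm\tau^2,\qquad L_t(\Theta_1\Theta_1^*)\le2\sum_{\lambda\in Z}g_T(\cdot,\lambda).\tag{10}$$

**Step 2: candidate poles.** Set
$$\theta_1=\frac1{4nm},\qquad\theta_0=\min\Big\{\exp(-32),\frac{\tau^2}{\|f\|^2}\Big\},\qquad T_i=\log(1/\theta_i).$$
Construct $\Lambda_0$ by Lemma 4, with $\eta=1$ and $\delta_0=1/(32nmr)$. For each $\lambda\in Z$, choose $\lambda'\in\mathcal D$ with
$$g(\lambda,\lambda')\ge\tfrac12\min\Big\{T_0,\ \sup_{a\in\mathcal D}g(a,\lambda)\Big\}.$$
Let $\Lambda$ consist of $\Lambda_0$ and the points $\lambda'$, and put $E=\Lambda\cup Z$. By (1), every $a\in\mathcal D$ with $g(a,\lambda)\ge32$ satisfies
$$g(a,\lambda')\ge g_{T_0}(a,\lambda)/16.\tag{11}$$

**Step 3: feasibility of Instance I.** By Lemma 4, some model $R$ of order at most $r$ with relevant poles is within $2\tau$ of $f$. In this step, $a$ and $c$ run over its poles with multiplicity. Put
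$$\tilde b_a=(1-\delta_0)^2\,b_a\,\frac{(1-w_aw)(1-\bar w_aw)}{(1-w_{a^\circ}w)(1-\bar w_{a^\circ}w)}.$$
Then $(1-\delta_0)^4|b_a|\le|\tilde b_a|\le|b_a|$. Let $\tilde\Theta$ be given by Lemma 3(1) for $R$ and these scalars. The matrix
$$F=\Big[\sqrt{(1-\theta_0)(1-\theta_1)}\,\tilde\Theta\quad\sqrt{(1-\theta_0)\theta_1}\,\Theta_1\quad\sqrt{\theta_0}\,I\Big]$$
has entries in $\mathcal F(E)$. It satisfies $K\preceq I$ and $\|\Pi(fF)\|^2\le(4+1+1)\tau^2$. This proves (5).

Put $T=\min\{\log(1/t),T_0\}$. Use Lemma 3(3) to remove the identity block. Then either discard $\Theta_1$, at a cost of at most $2m\theta_1$, or use Lemma 3(3) again. Together with Lemma 3(2) and (10), this gives
$$L_t(K(z))\le1+2\min\Big\{\sum_ag_T(z,a),\ \sum_{\lambda\in Z}g_T(z,\lambda)+\sum_ag_{\min\{T,T_1\}}(z,a)\Big\}.\tag{12}$$

Let $\mu_a=\max_{\lambda\in Z}g(a,\lambda)$, and let $a^\sharp=\lambda'$ for a maximizing $\lambda$. Place unit weights at every $a^\circ$, every $a^\sharp$ and every $\lambda'$. For each $\lambda$, also apply Lemma 2(2) to the poles of $R$, and place weight $\sigma_c$ at $c^\circ$. The resulting weights $\nu$ have sum $\lesssim r$. We claim that the minimum in (12) is $\lesssim\sum_{l\in\Lambda}\nu_lg_T(z,l)$.

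Suppose first that every $a$ satisfies $\mu_a\ge T_0$ or $g(z,a)\le200\max\{1,\mu_a\}$. Then (1) gives
$$g_T(z,a)\lesssim g_T(z,a^\circ)+g_T(z,a^\sharp).$$
Here we use $a^\circ$ when $\mu_a<32$, and (11) otherwise. This bounds the first entry of the minimum.

Otherwise, fix $a$ with $\mu_a<T_0$ and $g(z,a)>200\max\{1,\mu_a\}$. Inequality (1) forces $g(z,\lambda)\le8g(a,\lambda)$ for all $\lambda\in Z$. If $g(a,\lambda)\ge32$, then (11) and (1) give
$$g(z,\lambda')\ge g(a,\lambda)/128\gtrsim g(z,\lambda).$$
If $g(a,\lambda)<32$, then Lemma 2(2) and two applications of (1) give
$$g(z,\lambda)\lesssim\sum_c\sigma_cg_1(a,c)\lesssim\sum_c\sigma_cg_T(z,c^\circ).$$
Finally, $g_{\min\{T,T_1\}}(z,c)\lesssim g_T(z,c^\circ)$, because $g(c,c^\circ)\ge\max\{2,T_1\}$. This bounds the second entry of the minimum and proves the claim.

Multiplying the weights by an absolute constant gives (6). Proposition 1 therefore applies with $k\lesssim r$. From now on, $F$, $K$ and $\mathfrak b$ denote its output. Since $|\mathbf b|=1$ on $\partial G$, inequality (7) gives $K\gtrsim I$ there.

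**Step 4: reduction to one direction.** Assume that $m\ge2$. Let $\Gamma$ be a standard complex Gaussian $d\times(m-1)$ matrix, and put
$$S(z)=K^{-1/2}F\Gamma,\qquad\upsilon(z)=\det(S^*S)/m!.$$
We claim that for some $M\le(2nr)^{O(1)}$, with probability at least $1/2$,
$$|\Gamma|\le M,\qquad\sigma_{\min}(S)\ge M^{-1},\qquad M^{-2}\le\upsilon\le M^2\quad\text{on }\bar G.\tag{13}$$

For fixed $z$, the matrix $S(z)$ is standard Gaussian of size $m\times(m-1)$. The squared distance from one column to the span of the others has a Gamma distribution of shape $2$. Hence
$$\Pr\{\sigma_{\min}(S)<t\}\le m^3t^4.$$
Also, $\det(S^*S)$ is a product of independent Gamma variables of shapes $2,\dots,m$. Thus $\mathbb E\upsilon=1$ and $\mathbb E\upsilon^{-1}=m$.

The singular values of $S$ are those of $\mathcal E(z)\Gamma$, where $\mathcal E=F^*K^{-1}F$ is an orthogonal projection. The entries of $\mathcal E$ are rational functions of polynomial degree on a real algebraic surface. Apply the sign-pattern bound to a grid of their level sets. It shows that $\mathcal E(\bar G)$ has an $\eta$-net of size $(2nr)^{O(1)}\eta^{-2}$.

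With probability at least $7/8$, we have $|\Gamma|^2\le8dm$. Take $\eta=t/(2m\sqrt{8dm})$. The probability that $\sigma_{\min}(S)<t$ somewhere on the net is at most $(2nr)^{O(1)}t^2$. This is at most $1/8$ for an inverse-polynomial $t$. Markov's inequality bounds $\upsilon$ and $\upsilon^{-1}$ polynomially on the net, except with probability $1/4$. Passing from the net to an arbitrary point changes each singular value by a factor within $1\pm1/(2m)$. This proves (13).

Define the analytic row $\ell$ by
$$\ell y=\det[F\Gamma\ \ y]/\sqrt{m!}.$$
Then $|\ell F|^2=\upsilon\det K$. By (7), (13) and Lemma 6(1) applied to $\ell F/M$, there are columns $h$ with $\ell Fh=\mathfrak b$ and $\mathbb E|h|^2\lesssim M^{24}$. Put
$$W=[\Gamma\ \ h]\,[F\Gamma\ \ Fh]^{-1}.$$
This matrix is meromorphic and satisfies $FW=I$. For any left inverse $X$ of $F\Gamma$,
$$W=\Gamma X+(h-\Gamma XFh)\,\ell/\mathfrak b.\tag{14}$$
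On $\partial G$ we have $|\ell|\lesssim M$, and we may take $\|X\|_{\rm op}\lesssim M$. Hence $\mathbb E\|W\|_{\rm op}^2\lesssim M^{O(1)}$ there.

If $m=1$, take $\ell=1$, $M=1$ and $W=h/\mathfrak b$ instead.

Let $\Delta=\Pi(fF)$ and $P=fF-\Delta\in H_0^\infty$. Then $f-\Pi(PW)=\Pi(\Delta W)$, so
$$\mathbb E\|f-\Pi(PW)\|^2\lesssim M^{O(1)}\tau^2.$$
The left inverse in (14) can be chosen analytic near each zero of $\mathfrak b$. The principal parts of $PW$ therefore have the form $u\ell/\mathfrak b$. By Lemma 1(4), $\Pi(PW)$ has a realization with $\lesssim r$ states whose pair $(A_0,B_0)$ depends only on $\ell$ and $\mathfrak b$.

Choose the output matrix by least squares, so that $h$ need not be computed. By Markov's inequality, each draw of $(\Gamma,\mathfrak b)$ achieves the stated error with probability at least $1/4$. ∎

### 4.3 Cumulative Refinement

**Proposition 3.** *Assume the hypothesis of Theorem 1. Let $\Theta$ be interpolation data with $e=H-H_\Theta$ and $\|e\|>\tau$. Put $\zeta=1-\tau^2/\|e\|^2$ and $\mu=\min\{m,r\}$. One can find data $\Theta'$ of length $\lesssim r(\zeta^{-1}+\log^2(2\mu))$ such that*
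$$\|H-H_{\Theta\Theta'}\|^2-\tau^2\le(1-c)(\|e\|^2-\tau^2),$$
*where $c>0$ is absolute. The expected number of operations is polynomial in the problem size, the length of $\Theta$, and $1/\zeta$.*

*Proof.* **Step 1: removing the data already chosen.** Define
$$J(u)=\operatorname{Re}\langle e,\Pi(u\Theta^{-1})\rangle/\|e\|.$$
Then $|J(u)|\le\|u\|_\partial$. Since $e\perp\mathcal K(\Theta)$, Lemma 1(5) shows that $J$ vanishes on $H_0^\infty$.

Apply Lemma 4 to $H$ with $\eta=\zeta/6$. We obtain a model $R$ of order at most $r$, with relevant poles, such that $\|H-R\|^2\le(1-\zeta/2)\|e\|^2$. For $D=R-H_\Theta$, this gives
$$2\operatorname{Re}\langle e,D\rangle\ge\|D\|^2+\tfrac\zeta2\|e\|^2\ge\sqrt{2\zeta}\,\|D\|\|e\|.$$
Put $D_1=\Pi(D\Theta)=\Pi(R\Theta)$. By Lemma 1(3), $D_1$ has order at most $r$, whatever the length of $\Theta$. Its poles are relevant, and $\|D_1\|\le\|D\|$. Moreover, $J(D_1)=J(D\Theta)>0$. After rescaling, we may assume that
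$$\|D_1\|=1,\qquad J(D_1)\ge\sqrt{\zeta/2}.$$

**Step 2: feasibility of Instance II.** Take $E=\Lambda=\Lambda_0$ with $\delta_0=\sqrt\zeta/(20r)$. By Lemma 3(1), there are data $\Theta_1$ of length at most $r$ with $D_1\Theta_1\in H_0^\infty$. Replace each $b_a$ in $\Theta_1$ by $b_{a^\circ}$, and call the result $F$. By (3), the model $D_2=\Pi(D_1\Theta_1F^{-1})$ satisfies $\|D_2-D_1\|\le\sqrt2\,r\delta_0$.

The matrix $P=D_2F/2$ is analytic in $G$ and vanishes at $\infty$. The entries of $F$ and $P$ lie in $\mathcal F(E)$. We have
$$\|P\|_\partial\le1,\qquad J(PF^*)=J(D_2)/2\ge\gamma:=\sqrt\zeta/4.$$
By Lemma 3(2), condition (6) holds with total weight at most $2r$, for every $\delta>0$.

Apply Proposition 1 with $k=2r+1$ and $\delta=c_1\gamma^2$, where $c_1$ is a small absolute constant. From now on, $F,P,\nu$ denote its output.

**Step 3: a chain of approximations.** Put $\rho_i=2^i\delta$, and let $I_0$ be the first index with $\rho_{I_0}\ge\mu$. For $i<I_0$, let $\mathfrak b_i$ be a product of $\lceil2k/\rho_i\rceil$ factors sampled independently from $\nu/k$. By (8),
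$$\mathbb E|\mathfrak b_i|^2\le\exp\Big(-\frac2{\rho_i}\sum_a\nu_a(1-|b_a|^2)\Big)\lesssim\exp\Big(-\frac{\operatorname{tr}(I-K)}{\rho_i}\Big).$$
The final bound also holds for $\mathfrak b_{I_0}=1$, because $\operatorname{tr}(I-K)\le\min\{m,2k+4\}\le10\mu$.

Lemma 6(2) now gives matrices $W_i$ with $\mathfrak b_iW_i\in H^\infty$ and
$$\mathbb E|F^*-W_i|^2\lesssim\rho_i\quad\text{on }\partial G.\tag{15}$$

**Step 4: sampling the directions.** Let $L=\log_2(2\mu)$ and $n_i=\lceil L\rho_i\rceil$. There are $\lesssim L$ levels with $L\rho_i\ge1$, and the remaining levels form a geometric sequence. Therefore
$$\sum_{i<I_0}\frac{\rho_i}{n_i}\lesssim1,\qquad\sum_{i<I_0}\frac{n_ik}{\rho_i}\lesssim r(L^2+\zeta^{-1}).\tag{16}$$

Independently of the products, draw standard complex Gaussian vectors $\xi_{il}\in\mathbb C^d$. Put
$$\Phi=\sum_{i<I_0}\frac1{n_i}\sum_{l=1}^{n_i}P\xi_{il}\xi_{il}^*(W_i-W_{i+1}).$$
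Conditionally on the products, the mean of $\Phi$ is $P(W_0-W_{I_0})$. The term $PW_{I_0}$ belongs to $H_0^\infty$, so both $\Pi$ and $J$ annihilate it.

For fixed matrices, $\mathbb E|P(\xi\xi^*-I)X|^2=|P|^2|X|^2$. Using this identity, $\|P\|_\partial\le1$, (15) and (16), we obtain
$$\mathbb E\|\Pi\Phi\|^2\lesssim1,\qquad\mathbb EJ(\Pi\Phi)=\mathbb EJ(PW_0)\ge\frac\gamma2-O(\sqrt\delta)\ge\frac\gamma4.\tag{17}$$

Each summand of $\Phi$ has the form $uy/(\mathfrak b_i\mathfrak b_{i+1})$ with the known column $u=P\xi_{il}$. By Lemma 1(4), $\Pi\Phi$ lies in a known linear space $\mathcal T$ of admissible models with fixed state and output matrices. By (16), their order is $\lesssim r(L^2+\zeta^{-1})$. In particular, the $W_i$ need not be computed.

**Step 5: the gain.** Compute a nonzero $D\in\mathcal T$ maximizing $q=J(D)^2/\|D\|^2$, with $q=0$ if $\mathcal T$ is trivial. By (17) and Cauchy–Schwarz, $\mathbb Eq\gtrsim\zeta$. Since $q\le2$, an expected $O(1/\zeta)$ draws suffice to obtain $q\gtrsim\zeta$.

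Lemma 3(1) gives data $\Theta'$ of the required length with $D\Theta'$ analytic. The model $\Pi(D\Theta^{-1})$ belongs to $\mathcal K(\Theta\Theta')$ and has norm at most $\sqrt2\|D\|$. Adding a suitable multiple of it to $H_\Theta$ reduces the squared error by at least
$$q\|e\|^2/2\gtrsim\|e\|^2-\tau^2.\qquad∎$$

### 4.4 The Algorithm

**Algorithm 1** (input: $H,\Omega,\mathcal D,r,\tau,\varepsilon$)

1. Transpose $H$ if necessary so that $m\le p$.
2. Stack the entries of $H$ in one column and apply Proposition 2. Make the result real and unstack it. Call this model $S$.
3. If $m\le\log^3(2r)$, put $S_0=S$. Otherwise, let the columns of $U$ be $\min\{m,r\}$ dominant orthonormal real eigenvectors of $\int_\Omega S^*S\,d\omega$. Apply Proposition 2 to $SU$, with tolerance a suitable absolute multiple of $\tau$. Multiply the result on the right by $U^T$ to obtain $S_0$.
4. Use Lemma 3(1) to find data $\Theta$ with $S_0\in\mathcal K(\Theta)$.
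5. While $\|H-H_\Theta\|>(1+\varepsilon)\tau$, append the data supplied by Proposition 3.
6. Undo the transposition and make $H_\Theta$ real. Take a minimal real realization and choose its output matrix by least squares.

*Proof of Theorem 1.* The entries of $R_*$ have a common denominator of degree at most $r$, so Proposition 2 applies in line 2. The model $S$ satisfies $\|H-S\|\lesssim\tau$ and has a common denominator of degree $\lesssim r$. Its order is therefore $\lesssim mr$.

Consider the second case of line 3. The rows of $R_*$ lie in a fixed subspace of dimension at most $r$. The choice of $U$ thus gives
$$\|S-SUU^T\|\le\|S-R_*\|\lesssim\tau.$$
Also $\|SU-R_*U\|\lesssim\tau$. Proposition 2 applies to $SU$ with denominator degree $\lesssim r$. Hence $S_0$ has order $\lesssim r$ and error at most $(2r)^{O(1)}\tau$.

In line 5, put $y=\|H-H_\Theta\|^2/\tau^2-1$. Each round starts with $y>\varepsilon$ and reduces $y$ to at most $(1-c)y$. Since $1/\zeta=1+1/y$, the terms $1/y$ sum to $O(1/\varepsilon)$. If $y_0$ is the initial value, the total length appended is
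$$\lesssim r\Big(\frac1\varepsilon+\log^2(2\mu)\,\log\frac{2+|y_0|}{\varepsilon}\Big).$$

In the first case of line 3, $y_0\lesssim1$. In the second, $y_0\le(2r)^{O(1)}$. Now use
$$x\log(1/\varepsilon)\le1/\varepsilon+x\log x$$
with $x=\log^2(2\mu)$. The total length is $\lesssim r(m+1/\varepsilon)$ in the first case, and $\lesssim r(\log^3(2r)+1/\varepsilon)$ in the second.

By Lemma 1(5), the final order is at most four times this length. Line 6 preserves admissibility, does not increase the error, and makes the model pseudo-optimal. The expected number of operations is polynomial, as detailed in Section 4.6. Stopping at twice its bound leaves a success probability of at least $1/2$. ∎

### 4.5 Adaptive Selection of Order

The value of $r$ need not be known. Let $r(\tau)\ge1$ be the least order of an admissible model with error at most $\tau$. It is at most $n$ when $H$ itself is admissible.

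**Corollary 1.** *Suppose that $r(\tau)$ is finite, and let $0<\alpha<1$. Without knowing $r(\tau)$, one obtains the conclusion of Theorem 1 for $r=r(\tau)$ with probability at least $1-\alpha$. On this event, the number of operations is polynomial in the quantities listed there and $\log(1/\alpha)$.*

*Proof.* Try $r=1,2,4,\dots$, making $\lceil\log_2(1/\alpha)\rceil$ runs for each value. Abort any run that exceeds the operation bound or the order bound of Theorem 1. Accept the first model whose computed error is at most $(1+\varepsilon)\tau$. With probability at least $1-\alpha$, this occurs at some $r<2r(\tau)$. ∎

### 4.6 Computational Cost

All spaces and candidate sets above have polynomial size. Selecting a net point, selecting $\lambda'$, finding a pivot, and testing (5), (7) or (8) are semialgebraic problems in a bounded number of variables. The vector $\mathbf b$ is never formed, since $|\mathbf b|^2$ is an explicit product.

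On $\partial G$ we have $\bar s=-s$ and $\bar w=1/w$. Every value of $\Pi$ that the algorithm needs is therefore a sum of principal parts of a meromorphic function on $\mathcal X$. In Instance II, the condition $\infty\notin E$ ensures that $yx^*$ vanishes at $\infty$. Every required inner product is the integral of a rational function of $\omega$, once the two sides of the slit have been added. It is evaluated with polynomial roots and logarithms.

**Remark 1.** These are counts of exact operations. We make no claim about bit complexity or numerical stability. The constants are large and the computations are dense, so Algorithm 1 is not proposed as a large-scale solver, and we report no numerical experiments.

**Remark 2.** As in [1], the error is measured on the band only. Outside it, the sole guarantee is that the poles lie in $\mathcal D$.

## 5 Conclusion

Interpolation points, tangential directions and the order of a stable frequency-limited ROM can be selected automatically, with a guarantee relative to the global optimum. On a bounded band, the order exceeds the least possible one by a factor $O(\varepsilon^{-1}+\min\{m,p,\log^3(2r)\})$, while the tolerance is enlarged by the factor $1+\varepsilon$. We do not know whether the term $\log^3(2r)$ can be replaced by a constant when both $m$ and $p$ are large.
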